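# An Area Law for Collaborative Cover Traffic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stadium hides the number of ongoing conversations under noise messages contributed by many servers. It calibrates this noise to one assumed number of honest servers, but users may disagree about that number. This paper asks how much noise it takes to satisfy all of them at once.

We study the dead-drop count, assuming ideal mixing and static corruptions. Draw the demand "$(\epsilon,\delta)$-privacy whenever $h$ servers are honest" as a rectangle of width $1/\epsilon$ and height $\ln(1/\delta)/h$. For independently generated noise, $\epsilon\le1$ and $\delta\le\min\{\epsilon^4,e^{-32}\}$, we prove that the least expected noise per server is the *area of the union of the rectangles*, up to an absolute constant. The constant tends to 1 when the pairs $(h,\epsilon)$ are fixed and a common $\delta$ tends to 0. In particular, privacy can improve linearly with the unknown number of honest servers, at a price that is logarithmic in the total number of servers and cannot be avoided. We also prove an area law for sufficiently long conversations, whose lower bound allows arbitrarily correlated noise.

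**KEYWORDS:** cover traffic, differential privacy, distributed noise generation

## 1 INTRODUCTION

A private messaging system cannot subtract messages from what its adversary sees. It can only add them, and it pays to encrypt, shuffle and deliver each one. The price of its noise is therefore the mean of a non-negative random variable.

Existing systems choose that variable after fixing a trust assumption. In Vuvuzela [2], every server adds enough noise to protect users by itself. Stadium [1] has its $m$ servers add Poisson shares, sized for an assumed fraction of corrupt servers. With Poisson shares, $\epsilon$ improves as the square root of the number of honest servers.

Stadium's own motivation, however, is that a large population will not agree on whom to trust. Alice may believe in only one honest server and accept a modest guarantee. Bob may believe in a hundred and want a guarantee a hundred times stronger. Taken separately, they ask each server for a similar amount of noise. Can the same noise serve both? More generally, *which dependence of privacy on the number of honest servers can a given amount of noise buy?*

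This paper shows that the answer is geometric. Each demand is a rectangle, and demands share noise to the extent that their rectangles overlap. Write $L=\ln(1/\delta)$, and take $\epsilon\le1$ throughout. Call $\delta$ *small* if $\delta\le\min\{\epsilon^4,e^{-32}\}$. Along a sequence of instances, call it *negligible* if $L/\ln(e/\epsilon)\to\infty$ uniformly over the demands. Our results are as follows.

* **An area law.** For small $\delta$, the optimal independent noise per server is between $1/4$ and $81$ times the area of the union. The upper bound holds even if the adversary counts the messages that each server submits. For fixed pairs $(h,\epsilon)$ and a common $\delta\to0$, the optimum is asymptotic to the area.
* **Privacy linear in honesty.** If only the aggregate count is visible and $L\ge1$, noise $(\ln m+8)L/\epsilon$ per server gives $(\epsilon/h,\delta)$-privacy for every $h$ at once. For negligible $\delta$, the leading term is optimal among independent schemes, while the negative binomial mechanism [3] needs $\Omega(\sqrt{m/\ln m})\,L/\epsilon$.
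* **The optimal constant for one demand.** If only the aggregate is visible, $\epsilon\to0$, $\delta$ is negligible and $L\ll h\ll m$, the optimal noise per server is $(3.3509\ldots+o(1))L/(h\epsilon)$, even among correlated schemes. No negative binomial achieves a constant below $4.62$.
* **Many rounds.** For small $\delta$ and $k\ge L^5$ rounds, an area law holds up to constants for rectangles of width $\sqrt{kL}/\epsilon$ and height $1/h$. The lower bound allows any correlation between servers and between rounds.

These results concern the count that Stadium's Poisson mechanism protects. We do not analyze the traffic between mixchains, which a deployment with several chains must also cover. Our gains are asymptotic, and we report no implementation.

## 2 GOALS

### 2.1 Threat Model

A *scheme* is a joint distribution of public coins $\omega$ and non-negative integers $X_1,\dots,X_m$. Server $i$ creates $X_i$ fake double accesses. The scheme is *independent* if the $X_i$ are independent given $\omega$.

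The honest set $H$ is fixed before any coins are drawn. We treat the mixnet as ideal: it retains all honest noise and hides the origin of every message. If users make $B$ double accesses, the adversary's view is
$$\big(\omega,\ (X_i)_{i\notin H},\ B+S_H\big),\qquad S_H=\sum_{i\in H}X_i .$$

A network observer can also count each server's submissions. To cover this, call a scheme *padded* if $X_i\le M_i$, where $M_i$ is determined by $\omega$. Server $i$ then submits exactly $2M_i$ messages, forming $X_i$ double accesses and $2(M_i-X_i)$ single accesses. Its submission count follows from the view. So does the total single-access count, when each dead-drop is accessed at most twice.

### 2.2 Privacy

A scheme *meets the demand* $(h,\epsilon,\delta)$ if, whenever $|H|\ge h$, the view is $(\epsilon,\delta)$-differentially private for changes of 1 in $B$.

For an independent scheme, let $p$ be the mass function of $S=S_H$ given $\omega$. The *left loss* is $\ln(p(S)/p(S-1))$, and the *right loss* is $\ln(p(S)/p(S+1))$. The demand is met if each exceeds $\epsilon$ with probability at most $\delta$. It suffices to check $|H|=h$, since further honest noise is post-processing.

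### 2.3 Cost

The *cost* of a scheme is $\mu=\frac1m\sum_i\mathbb EX_i$. Its *padded cost* is $\frac1m\sum_i\mathbb EM_i\ge\mu$. The *area* of a finite set of demands is
$$\mathcal A=\text{area}\bigcup_{(h,\epsilon,\delta)}\ (0,\,1/\epsilon]\times(0,\,L/h].$$

## 3 OVERVIEW

Let $X$ be a non-negative integer random variable with finite mean and mass function $p$. Its *tilt* at $\theta$ is the distribution $q(x)\propto p(x)e^{-\theta x}$. Put
$$\phi(\theta)=-\ln\mathbb Ee^{-\theta X},\qquad D_X(\theta)=\mathrm{KL}(q\,\|\,p)=\phi(\theta)-\theta\phi'(\theta).$$
The tilt peaks where the left loss is about $\theta$, so $D_X(\theta)$ indicates how unlikely such a loss is. It adds over independent variables, and it is nondecreasing because $D_X'=-\theta\phi''\ge0$. Informally, a demand asks for $hD_X(\epsilon)\ge L$. That is, its rectangle must fit under the curve $s\mapsto D_X(1/s)$. The area under this curve is limited by the mean.

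**Lemma 3.1.** $\int_0^\infty D_X(1/s)\,ds=\mathbb EX-\min\operatorname{supp}X$.

*Proof.* We have $(\phi/\theta)'=-D_X/\theta^2$. The ratio $\phi/\theta$ tends to $\mathbb EX$ as $\theta\to0$, and to $\min\operatorname{supp}X$ as $\theta\to\infty$. □

This is the calculation behind Herbst's argument [8]. For $X\sim\mathrm{Pois}(\lambda)$ we have $D_X=\lambda\psi$, where
$$\psi(u)=1-(1+u)e^{-u}\le u^2/2 .$$
A rectangle of width $1/\epsilon$ thus uses at most an $\epsilon/2$ fraction of the area that Poisson noise pays for. Better mechanisms put the area where the demands are.

## 4 NOISE GENERATION LIMITS

Our first theorem makes the informal argument rigorous, with no smoothness assumption on the noise. The proofs for this section are in Appendix A.

**Theorem 4.1.** *An independent scheme that meets a set of demands has cost at least $\mathcal A/4$ if every $\delta$ is small, and at least $(1-o(1))\mathcal A$ if $\delta$ is negligible. If it is padded, its padded cost is at least twice these bounds.*

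A dealer might try to save noise by correlating the servers. When few servers are honest, however, the corrupt ones hold a representative sample of the noise. Define
$$c_*=\min_{u>0}u/\psi(u)=3.3509\ldots,\qquad\text{attained at }u_*=1.7932\ldots$$

**Theorem 4.2.** *Suppose that $\delta$ is negligible, and that $h/L\to\infty$ and $m/h\to\infty$ uniformly over the demands. Every scheme that meets them, independent or not, has $\mu\ge(1-o(1))\mathcal A$. It also has $\mu\ge(c_*-o(1))L/(h\epsilon)$ for each demand.*

## 5 DESIGN

In each algorithm below, all servers follow the same procedure without coordination. Write $\mathrm{NB}(r,\beta)$ for the negative binomial distribution of $\sum_{j\ge1}jN_j$, where the $N_j\sim\mathrm{Pois}(re^{-\beta j}/j)$ are independent. Its mean is $r/(e^\beta-1)$. For integer $r$, it is a sum of $r$ independent geometric variables with ratio $e^{-\beta}$.

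The first algorithm takes any nonincreasing integrable curve $\Lambda:(0,\infty)\to[0,\infty)$. Frequent small blocks protect users who trust few servers. Rare large blocks protect users who trust many.

> **Algorithm 1: Block Noise (padded)**
> 1. For each $j\ge0$, create $\mathrm{Pois}\big(3\Lambda(2^j)-3\Lambda(2^{j+1})\big)$ blocks of size $27\cdot2^j$. The sizes are public, and $M_i$ is their sum.
> 2. For each block of size $b$, secretly draw a uniform element of $\{0,\dots,b-1\}$. Let $X_i$ be the sum of the draws.

The second algorithm spends equally on every scale from $1/\epsilon$ to $m/\epsilon$.

> **Algorithm 2: Harmonic Noise**
> 1. Put $\beta_0=\epsilon/m$. Take Lebesgue measure on $[\beta_0,\epsilon]$, and add mass $\beta_0$ at $\beta_0/4$ and mass $4\epsilon$ at $\epsilon$. Multiply by $L/\epsilon$ to obtain a measure $\tau$.
> 2. Let $X_i=\sum_{j\ge1}jN_j$, with independent $N_j\sim\mathrm{Pois}\big(\frac1j\int e^{-\beta j}\tau(d\beta)\big)$.

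The third algorithm serves one demand. It draws Poisson-many batches of one size and adds a little noise to fill the gaps between multiples of that size. Its parameters are $\eta\in(0,1)$ and an integer $K$.

> **Algorithm 3: Batched Poisson Noise**
> 1. Put $b=\lceil u_*/((1-\eta)\epsilon)\rceil$ and $r=(L+1)/\psi(u_*)$.
> 2. Let $X_i=b\cdot\mathrm{Pois}(r/h)+\mathrm{NB}(K/h,\,3/b)$, with independent summands.

## 6 PRIVACY ANALYSIS

This section states the guarantees. Appendix B proves them.

### 6.1 Arbitrary Demands

**Theorem 6.1.** *Algorithm 1 has padded cost at most $81\int\Lambda$. For every $H$ and $s\ge1$, each of its two losses exceeds $1/s$ with probability at most $e^{-|H|\Lambda(s)}$. Hence any set of demands can be met at padded cost at most $81\mathcal A$.*

The last claim follows by taking $\Lambda$ to be the upper boundary of the union. Together with Theorem 4.1, this proves the area law. With a fixed number of servers, its constant is exactly 1.

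**Theorem 6.2.** *Fix $m$ and finitely many pairs $(h,\epsilon)$, and let their common $\delta$ tend to 0. There is an independent padded scheme that meets these demands with cost $(1+o(1))\mathcal A$ and padded cost $(2+o(1))\mathcal A$.*

Both values match Theorem 4.1.

### 6.2 Privacy Linear in Honesty

The *linear demands* are $(h,\epsilon/h,\delta)$ for $h=1,\dots,m$. Each rectangle has area $L/\epsilon$, and their union has area $(1+\frac12+\dots+\frac1m)L/\epsilon$.

**Theorem 6.3.** *For $L\ge1$, Algorithm 2 meets the linear demands at cost at most $(\ln m+8)L/\epsilon$. If $\delta$ is small for all these demands, then meeting them with i.i.d. Poisson noise costs at least $mL/(4\epsilon^2)$. Meeting them with i.i.d. negative binomial noise costs $\Omega(\sqrt{m/\ln m})\,L/\epsilon$.*

Let $m\to\infty$ with $\delta$ negligible, which here means $L/\ln(m/\epsilon)\to\infty$. By Theorem 4.1, Algorithm 2 is within a factor $1+o(1)$ of the best independent scheme. If also $\ln L=o(\ln m)$, it is within that factor of the best correlated scheme. To see this, apply Theorem 4.2 to the demands with $L\ln m\le h\le m/\ln m$.

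### 6.3 A Single Demand

**Theorem 6.4.** *Let $\epsilon\to0$ and $h/L\to\infty$, with $\delta$ negligible. For suitable $\eta$ and $K$, Algorithm 3 meets $(h,\epsilon,\delta)$ at cost $(c_*+o(1))L/(h\epsilon)$. This is asymptotically optimal among i.i.d. schemes without public coins, and among all schemes if $m/h\to\infty$. I.i.d. negative binomial noise costs at least $(4.62-o(1))L/(h\epsilon)$.*

In this limit, batching saves more than 27% over every tuning of the negative binomial.

### 6.4 Many Rounds

Over $k$ rounds, the set $H$ stays fixed. In each round the adversary adaptively chooses two values of $B$ that differ by at most 1, and a demand refers to its entire view. A scheme may now have any joint distribution over servers and rounds. Its cost is averaged over both. Let $\mathcal A_k$ be the area of the union of the rectangles $(0,\sqrt{kL}/\epsilon]\times(0,1/h]$.

**Theorem 6.5.** *Suppose that every $\delta$ is small.*

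*(a) If $k\ge L$ for every demand, each scheme that meets the demands has cost at least $\mathcal A_k/6000$.*

*(b) If $k\ge L^5$ for every demand, then Algorithm 1 with a suitable $\Lambda$, run afresh in each round, meets them at padded cost at most $13000\,\mathcal A_k$.*

Under these assumptions, the linear demands cost $\Theta(\sqrt{kL}\,(1+\ln m)/\epsilon)$ per server per round.

## 7 RELATED WORK

**Distributed noise.** Distributed noise generation goes back to Dwork et al. [4]. The closest work to ours is by Ghazi, Kumar, Manurangsi and Pagh [3], who study non-negative infinitely divisible noise for a single guarantee. Their negative binomial mechanism lowers the total mean from the Poisson mechanism's $O(L/\epsilon^2)$ to $O(L/\epsilon)$. Theorem 6.4 finds the optimal constant for that problem in the stated limit. Theorem 6.3 shows that the gap to the negative binomial becomes polynomial in $m$ under the linear demands.

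**Unknown honesty.** Balcer, Cheu, Joseph and Mao [5] define robust shuffle privacy, in which the guarantee depends on the honest fraction. Harrison and Manurangsi [6] analyze signed noise under unexpected dropouts, with squared error as the cost. These works compute how particular mechanisms degrade. We know of no earlier characterization of the guarantees that a given volume of dummy messages can provide simultaneously.

**Techniques.** The noise in Theorem 6.2 is a version of the truncated Laplace distribution [7] with several slopes. Using geometric scales to handle an unknown number of participants is familiar from radio broadcast [9]. Algorithm 2 is a generalized negative binomial convolution [10]. Its jump rates, roughly proportional to $j^{-2}$, resemble those of the Luria–Delbrück distribution [11], and its analysis uses a theorem of Steutel and van Harn [12]. The central-model rate $\sqrt{kL}/\epsilon$ is known from Steinke and Ullman [13]. Our many-round attack follows the fingerprinting approach used there, and our composition proof uses a truncation argument like that of Dagan and Kur [14].

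## 8 CONCLUSION

Users need not agree on a trust assumption before the noise is chosen. For independent noise and small $\delta$, the cost of meeting all their demands on the dead-drop count is an area, up to a constant. It remains open whether a similar law governs the traffic between mixchains, and what the optimal padded constants are when $h\gg L$.

## REFERENCES

[1] N. Tyagi, Y. Gilad, D. Leung, M. Zaharia, N. Zeldovich. Stadium: A distributed metadata-private messaging system. SOSP 2017.

[2] J. van den Hooff, D. Lazar, M. Zaharia, N. Zeldovich. Vuvuzela: Scalable private messaging resistant to traffic analysis. SOSP 2015.

[3] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. ICML 2020. arXiv:2106.04247.

[4] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves. EUROCRYPT 2006.

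[5] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021.

[6] C. Harrison, P. Manurangsi. Infinitely divisible noise for differential privacy: Nearly optimal error in the high ε regime. arXiv:2504.05202.

[7] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS 2020.

[8] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[9] R. Bar-Yehuda, O. Goldreich, A. Itai. On the time-complexity of broadcast in multi-hop radio networks. JCSS 45, 1992.

[10] L. Bondesson. *Generalized Gamma Convolutions and Related Classes of Distributions and Densities.* Springer, 1992.

[11] D. Lea, C. Coulson. The distribution of the numbers of mutants in bacterial populations. J. Genetics 49, 1949.

[12] F. Steutel, K. van Harn. Discrete analogues of self-decomposability and stability. Ann. Probab. 7, 1979.

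[13] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality 7, 2016.

[14] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022.

## A LOWER BOUND PROOFS

### A.1 Privacy Forces Entropy

**Lemma A.1.** *Consider an $(\epsilon,\delta)$-private view, and put $\theta=(1+\eta)\epsilon$ with $0<\eta\le1$. Let $f\ge0$ be a function of the view that is multiplied by $e^{-\theta}$ when the count increases by 1. Let $W$ be its value when $B=0$. If $\mathbb EW=1$, then*
$$\mathbb E[W\ln W]\ge\ln(\epsilon/\delta)-8/\eta .$$

*Proof.* Let $g(y)=\mathbb E\min(W,y)\le1$. Privacy, applied to the test $\min(f,y)/y$, gives
$$g(y)\le e^\epsilon\,\mathbb E\min(e^{-\theta}W,y)+\delta y=e^{-\eta\epsilon}g(ye^\theta)+\delta y .$$
Iterating $j$ times,
$$g(y)\le e^{-j\eta\epsilon}+\delta y\sum_{i<j}e^{i\epsilon}\le e^{-j\eta\epsilon}+(\delta/\epsilon)\,ye^{j\epsilon}.$$
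Put $L'=\ln(\epsilon/\delta)$, which we may assume is positive. For $t\ge0$, taking $j=\lfloor t/\theta\rfloor$ gives
$$g(e^{L'-t})\le(e^{\eta\epsilon}+1)e^{-\eta t/(1+\eta)}\le4e^{-\eta t/2}.$$
Every $w\ge0$ satisfies $w\ln w-w+1\ge\int_1^\infty(w-y)_+\,dy/y$. Therefore
$$\mathbb E[W\ln W]\ge\int_1^{e^{L'}}(1-g(y))\frac{dy}y\ge L'-8/\eta.\qquad\square$$

### A.2 Proof of Theorem 4.1

Apply the lemma with $W=e^{-\theta S_H}/\mathbb E[e^{-\theta S_H}\mid\omega]$. By independence, $\mathbb E[W\ln W]=\sum_{i\in H}\mathbb E_\omega D_{X_i|\omega}(\theta)$. Put $\bar D=\frac1m\sum_i\mathbb E_\omega D_{X_i|\omega}$. Averaging over all $H$ of size $h$ gives
$$h\bar D((1+\eta)\epsilon)\ge L-\ln(1/\epsilon)-8/\eta.\tag{1}$$

Suppose that the right side is at least $cL$ for every demand. Then the region under $s\mapsto\bar D(1/s)$ contains the union of the rectangles, scaled horizontally by $1/(1+\eta)$ and vertically by $c$. Lemma 3.1 gives $\mu\ge c\mathcal A/(1+\eta)$. For small $\delta$, take $\eta=1$ and $c=1/2$. For negligible $\delta$, let $\eta\to0$ slowly enough that $c\to1$.

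In a padded scheme, the variables $M_i-X_i$ meet the same demands, by reflection. Adding the two bounds gives the last claim. □

### A.3 Proof of Theorem 4.2

Fix $\eta\in(0,1]$ and a demand, and let $\theta=(1+\eta)\epsilon$. Place each server in $H$ independently with probability $\gamma=(1+\eta)h/m=o(1)$. By Chernoff's bound, eventually $\Pr[|H|<h]\le e^{-\eta^2h/4}\le\delta$. The view together with $H$ is therefore $(\epsilon,2\delta)$-private. Take
$$W=e^{-\theta S_H}\prod_{i\notin H}\frac{1-\gamma e^{-\theta X_i}}{1-\gamma}.$$
Given all the $X_i$, this is the likelihood ratio for placing server $i$ in $H$ with probability $a_i=\gamma e^{-\theta X_i}$ instead of $\gamma$. So $\mathbb EW=1$, and $\mathbb E[W\ln W\mid X]$ is a sum of Bernoulli divergences:
$$\sum_i\int_{a_i}^\gamma\frac{t-a_i}{t(1-t)}\,dt\le\frac\gamma{1-\gamma}\sum_i\psi(\theta X_i).$$

Let $\Psi(s)=\frac1m\sum_i\mathbb E\psi(X_i/s)$. Lemma A.1 gives $(1+\eta)h\Psi(1/\theta)\ge(1-o(1))L$. The function $\Psi$ is nonincreasing, and $\int\Psi=\mu$ by Lemma 3.1 for $\mathrm{Pois}(1)$. The area bound follows as in §A.2. The second bound follows from $\Psi(1/\theta)\le\theta\mu/c_*$. In both cases, finish by letting $\eta\to0$. □

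## B PRIVACY PROOFS

### B.1 Proof of Theorem 6.1

Summation by parts shows that the padded cost is
$$81\Big(\Lambda(1)+\sum_{j\ge1}2^{j-1}\Lambda(2^j)\Big)\le81\int\Lambda .$$

Fix $s\in[2^j,2^{j+1})$. Put $b=27\cdot2^j$ and $\alpha=1-e^{-1/s}$, so that $\alpha\ge1/(s+1)\ge9/b$. Condition on $\omega$, and let $N$ be the number of honest blocks of size at least $b$. Each such size is a multiple of $b$. The draw from such a block is thus a uniform remainder modulo $b$ plus an independent multiple of $b$. Hence $S=S'+T$, where $S'=U_1+\dots+U_N$ is a sum of independent uniforms on $\{0,\dots,b-1\}$ and $T$ is independent of $S'$.

Let $A=\{x:p(x)>e^{1/s}p(x-1)\}$ and $P=\Pr[S\in A]$. Then
$$\alpha P\le\Pr[S\in A]-\Pr[S+1\in A].\tag{2}$$
We claim that $P\le(2/3)^N$. This is trivial for $N=0$. For $N=1$, the right side of (2) is at most $1/b$, so $P\le1/9$.

For $N\ge2$, let $p'$ be the mass function of $S'$. Count the pairs $(u,i)$ with $u\in\{0,\dots,b-1\}^N$ and $\sum_lu_l=x$, giving each weight $u_i$. Decreasing $u_i$ by one maps the pairs of positive weight injectively to pairs $(v,i)$ with sum $x-1$ and weight $v_i+1$. Therefore
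$$xp'(x)\le(x-1+N)\,p'(x-1).$$
It follows that $p'(x-1)\ge\big(1-\frac N{x+N}\big)p'(x)$. With $R=N/(S'+N)$, inequality (2) now gives $\alpha P\le\mathbb E[R;\,S\in A]$.

The AM–GM inequality gives $R\le\prod_l(U_l+1)^{-1/N}$. Also $\mathbb E(U_l+1)^{-1/2}\le2/\sqrt b$. By Hölder's inequality,
$$P\le\alpha^{-N/2}\,\mathbb ER^{N/2}\le\Big(\frac4{\alpha b}\Big)^{N/2}\le(2/3)^N .$$

Finally, $N\sim\mathrm{Pois}(3|H|\Lambda(2^j))$, so $\mathbb E(2/3)^N=e^{-|H|\Lambda(2^j)}\le e^{-|H|\Lambda(s)}$. Given $\omega$, the distribution of $S$ is symmetric, so the right loss obeys the same bound. □

### B.2 Unimodal Tilts

**Lemma B.1.** *Suppose that the tilt $q$ of $S$ at $\theta>0$ is unimodal, with a mode at most $a$ above its mean. Then the left loss exceeds $\theta$ with probability at most $e^{-D_S(\theta)+\theta a}$.*

*Proof.* The loss at $x$ exceeds $\theta$ exactly when $q(x)>q(x-1)$. The mean of $q$ is $\phi'(\theta)$, so this forces $x\le\phi'(\theta)+a$. By Chernoff's bound, that event has probability at most $e^{\theta(\phi'(\theta)+a)-\phi(\theta)}$. □

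### B.3 Proof of Theorem 6.2

Discard any demand whose rectangle lies inside another, since it is implied by the other. What remains has $h_1<\dots<h_n$ and $\epsilon_1>\dots>\epsilon_n$. With $y_t=L/h_t$ and $y_{n+1}=0$, we have $\mathcal A=\sum_t(y_t-y_{t+1})/\epsilon_t$.

Fix $\eta\in(0,1)$ with $(1-\eta)\epsilon_t>\epsilon_{t+1}$ for all $t<n$. Build a convex function $V$ on $[0,R]$ with $V(0)=0$ from linear pieces indexed $n,n-1,\dots,1$, in that order. Piece $t$ has slope $(1-\eta)\epsilon_t$ and length
$$\Big\lceil\frac{(1+\eta)(y_t-y_{t+1})}{(1-\eta)\epsilon_t}\Big\rceil .$$
Its right endpoint $z_t$ satisfies $V(z_t)\ge(1+\eta)y_t$. Each server draws $X\in\{0,\dots,2R\}$ with mass proportional to $e^{-V(|x-R|)}$. The cost is $R=\frac{1+\eta}{1-\eta}\mathcal A+O(1)$, and the padded cost is $2R$. Here and below, $O(1)$ is independent of $\delta$.

The tilt of $X$ at $\epsilon_t$ has its mode at $R-z_t$. It decays geometrically on both sides, at rates independent of $\delta$. Its entropy and its second moment about the mode are therefore $O(1)$. Since $-\ln\Pr[X=x]\ge V(|x-R|)$ and $V$ is 1-Lipschitz, we get $D_X(\epsilon_t)\ge(1+\eta)y_t-O(1)$.

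The sum of $h_t$ copies is log-concave, so its tilt is unimodal. That tilt has variance $O(1)$. By Chebyshev's inequality, its mode has mass $\Omega(1)$ and hence lies within $O(1)$ of its mean. By Lemma B.1, the left loss exceeds $\epsilon_t$ with probability at most $e^{-(1+\eta)L+O(1)}$, which is eventually below $\delta$. Symmetry handles the right loss. Let $\eta\to0$ slowly. □

### B.4 Proof of Theorem 6.3

**Negative binomial tilts.** Define
$$d(v)=\ln(1+v)-\frac v{1+v}=\int_0^v\frac{t\,dt}{(1+t)^2}.$$
For $\mathrm{NB}(1,\beta)$ we have $\phi(\theta)=\ln(1+\theta/\beta)+\kappa(\beta+\theta)-\kappa(\beta)$, where $\kappa(y)=\ln((1-e^{-y})/y)$. Since $\kappa''(y)=y^{-2}-(2\sinh(y/2))^{-2}\in[0,1/12]$,
$$d(\theta/\beta)-\theta^2/24\le D_{\mathrm{NB}(1,\beta)}(\theta)\le d(\theta/\beta).\tag{3}$$

**Cost.** The mean in Algorithm 2 is $\int(e^\beta-1)^{-1}d\tau\le\int\beta^{-1}d\tau=(\ln m+8)L/\epsilon$.

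**Divergence.** Let $\theta=\epsilon/h$, $v=\theta/\epsilon\le1$ and $w=\theta/\beta_0\ge1$. The function $D_X$ is linear in $\tau$, which has total mass $5L$. An antiderivative of $\beta\mapsto d(\theta/\beta)$ is $\beta\ln(1+\theta/\beta)$. So (3) gives
$$\frac\epsilon LD_X(\theta)\ge\epsilon\Big[\ln(1+v)+4d(v)-\frac{5\theta^2}{24}\Big]+\beta_0\big[d(4w)-\ln(1+w)\big].$$

The first bracket is at least $v$. Indeed, $v-\ln(1+v)=\int_0^v\frac{t\,dt}{1+t}\le2d(v)$, and $2d(v)\ge v^2/4\ge5\theta^2/24$.

The second bracket equals $\ln\frac{1+4w}{1+w}-\frac{4w}{1+4w}$. It is at least $\ln2.5-8/9>0$ on $[1,2]$, and at least $\ln3-1>0$ beyond. Thus $D_S(\theta)=hD_X(\theta)\ge L$.

**Left loss.** Put $r_j=h\int e^{-\beta j}d\tau$. The generating function of $S$ is $p(0)\exp(\sum_jr_jz^j/j)$. Its tilt therefore satisfies
$$xq(x)=\sum_{j\ge1}r_je^{-\theta j}q(x-j).$$
Steutel and van Harn [12] prove that a distribution on the non-negative integers with $q(0)>0$ is unimodal if it satisfies such a recursion with non-negative, nonincreasing coefficients. This applies here. At a mode $x$, the recursion gives $x\le\sum_jr_je^{-\theta j}$, which is the mean of $q$. Lemma B.1 with $a=0$ bounds the failure probability by $\delta$.

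**Right loss.** For every $j$, we have $r_je^{\theta j}\ge h\tau((0,\theta])\ge L\ge1$. The formal series $\sum_xp(x)e^{\theta x}z^x$ is therefore $(1-z)^{-1}$ times a series with non-negative coefficients. Its coefficients are nondecreasing, so the right loss never exceeds $\theta$.

**Comparison.** For compound Poisson noise with jump rates $\nu_j$,
$$D_X(\theta)=\sum_j\nu_j\psi(\theta j)\le\theta^2\operatorname{Var}(X)/2.\tag{4}$$
For small $\delta$, inequality (1) gives $D_X(2\epsilon)\ge L/2$ and $D_X(2\epsilon/m)\ge L/(2m)$. The second forces $\operatorname{Var}X\ge mL/(4\epsilon^2)$, which settles the Poisson case.

For $\mathrm{NB}(r,\beta)$, we have $\operatorname{Var}X\le(1+1/\beta)\mu$. With $u=\epsilon/\beta$, this gives $\mu\ge\frac L\epsilon\cdot\frac m{4(1+u)}$, which suffices if $u\le\sqrt{m\ln m}$. Otherwise $\beta\le1$ (for $m\ge2$), and (3) gives $r\ln(1+2u)\ge L/2$. Hence
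$$\mu\ge\frac r{2\beta}\ge\frac L\epsilon\cdot\frac u{4\ln(1+2u)}=\Omega\big(\sqrt{m/\ln m}\big)\frac L\epsilon.\qquad\square$$

### B.5 Proof of Theorem 6.4

**Upper bound.** Fix $\eta$. The integer $K$ will depend only on $\eta$. The honest sum is $S=bN+Z$, with $N\sim\mathrm{Pois}(r)$ and $Z\sim\mathrm{NB}(K,3/b)$. Its mean is $(1+o(1))c_*L/((1-\eta)\epsilon)$.

Let $I=[bre^{-u_*},bre^{u_*}]$. The Poisson Chernoff bound gives $\Pr[S<\min I]\le e^{-r\psi(u_*)}=\delta/e$. Since $\mathbb Ee^{S/b}\le(3/2)^Ke^{(e-1)r}$ and $e^{u_*}>6$, we also have $\Pr[S+1>\max I]=o(\delta)$. It remains to show that $|\ln(p(x)/p(x-1))|\le\epsilon$ for every integer $x\in I$.

Put $n=x/b$, which tends to infinity uniformly on $I$, and $\theta=\ln(r/n)/b$. Then $|\theta|\le u_*/b\le(1-\eta)\epsilon$. Under the tilt $q$ at $\theta$, the variable $N$ is $\mathrm{Pois}(n)$. The variable $Z$ is a sum of $K$ geometrics with ratio $e^{-\gamma}$, where $\gamma=3/b+\theta\in[1/b,5/b]$. Below, $c$ and $C$ denote positive absolute constants.

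First, $q(x)\ge c/(b\sqrt n)$, by the following three steps.

1. With probability at least $1/2$, the first $K-1$ geometrics sum to at most $b\sqrt n$.
2. With probability at least $c/b$, the last takes the value in $[0,b)$ that makes $Z\equiv x\pmod b$.
3. The required value of $N$ is then within $\sqrt n+1$ of $n$, so it has probability at least $c/\sqrt n$.

Second, each geometric has a characteristic function of squared modulus
$$\Big(1+\frac{\sin^2(\xi/2)}{\sinh^2(\gamma/2)}\Big)^{-1}\le(1+cb^2\xi^2)^{-1}\qquad(|\xi|\le\pi).$$
Apply Fourier inversion, substitute $t=b\xi$, and split the integral into periods centered at the points $2\pi j$:
$$|q(x)-q(x-1)|\le\frac1{b^2}\int_{\mathbb R}\frac{|t|\,e^{-n(1-\cos t)}}{(1+ct^2)^{K/2}}\,dt\le\frac C{b^2\sqrt n}\Big(\frac1{\sqrt n}+\sum_{j\ge1}\frac j{(1+cj^2)^{K/2}}\Big).$$
The sum tends to 0 as $K\to\infty$, and $1/b\le\epsilon$. For a large fixed $K$ and all large $n$, we conclude that $|\ln(q(x)/q(x-1))|\le\eta\epsilon$. Adding $\theta$ proves the claim. Now let $\eta\to0$ slowly.

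**Lower bounds.** The case $m/h\to\infty$ is Theorem 4.2. For i.i.d. noise, (1) gives $hD_X(\theta)\ge(1-o(1))L$ at some $\theta=(1+o(1))\epsilon$. We may assume that $h\mu\le4L/\epsilon$, so $\theta\mu\to0$. With $M=\mathbb Ee^{-\theta X}\ge e^{-\theta\mu}$, the inequality $-\ln M\le(1-M)/M$ gives
$$D_X(\theta)\le\mathbb E\psi(\theta X)/M\le e^{\theta\mu}\theta\mu/c_*.$$
This proves optimality.

For the negative binomial, use (3) when $\beta\le\sqrt\theta$ and (4) otherwise. They give $D_X(\theta)/(\theta\mu)\le\max_vd(v)/v+o(1)$. The maximum is attained at $v=2.16\ldots$ and is below $1/4.62$. □

### B.6 Proof of Theorem 6.5

**(a)** Fix a demand, and put $s=\sqrt{kL}/(32\epsilon)\ge1$ and $\lambda=\frac12\sqrt{L/k}\le\frac12$. Choose $H$ uniformly among the sets of size $h$. Let $Y_t$ be the honest noise in round $t$, minus any estimate computed from the corrupt servers' noise. Put $\rho=\frac1k\sum_t\Pr[|Y_t|\le s]$. We first show that $\rho\le0.93$.

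Draw independent uniform signs $\xi_t$. In world 0, let every $B_t=0$. In world 1, let $B_t=(1+\xi_t)/2$. Let $g(z)$ be $z/(2s)$ clipped to $[-1,1]$. The adversary computes
$$W=\prod_t\big(1+\lambda\xi_tg(Y_t+B_t)\big)\ge0 .$$
The increment $\Delta_t=g(Y_t+1)-g(Y_t)$ lies in $[0,1/(2s)]$, and it equals $1/(2s)$ when $|Y_t|\le s$. Averaging over the signs gives $\mathbb E_0W=1$ and
$$\mathbb E_1W=\mathbb E\prod_t(1+\lambda\Delta_t/2)\ge1+4\epsilon\rho,\qquad\mathbb E_1W^2\le\Big(1+\frac\lambda{2s}+\lambda^2\Big)^k\le e^{8+L/4}.$$

Privacy holds for each choice of $H$ and the signs. Together with Markov's inequality, it gives
$$\Pr\nolimits_1[W>y]\le e^\epsilon\Pr\nolimits_0[W>y]+\min\{\delta,\ e^{8+L/4}/y^2\}.$$
Integrating over $y$ gives $\mathbb E_1W\le e^\epsilon+2e^{4-3L/8}$. For small $\delta$, this is at most $1+3.72\epsilon$. So $\rho\le0.93$.

Suppose that $h\le m/2$. In each round, put $y_i=\min(X_i,s)$ and use the estimate $\frac h{m-h}\sum_{i\notin H}y_i$. Unless some honest $X_i$ exceeds $s$,
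$$Y_t=\frac m{m-h}\Big(\sum_{i\in H}y_i-\frac hm\sum_iy_i\Big).$$
Given the $X_i$, the right side has second moment at most $\frac{4h}m\sum_iy_i^2$ over the choice of $H$. Let $F(s)$ be the average of $\mathbb E\min(1,X_i^2/s^2)$ over servers and rounds. A union bound and Chebyshev's inequality give $0.07\le5hF(s)$, so $F(s)\ge1/(72h)$. The function $F$ is nonincreasing, with integral $2\mu$. The rectangles $(0,s]\times(0,1/h]$ of these demands therefore cover area at most $144\mu$.

If $h>m/2$, use the estimate 0. Markov's inequality gives $s\le15m\mu$, so these rectangles cover area at most $30\mu$. Altogether, $\mathcal A_k\le32\cdot174\,\mu\le6000\,\mu$.

**(b)** Give each demand the width $\sigma=80\sqrt{kL}/\epsilon$. Write the upper boundary of the union of the rectangles $(0,\sigma]\times(0,1/h]$ as $\sum_lc_l\mathbf 1[s\le\sigma_l]$, with $c_l\ge0$. Put
$$\Lambda(s)=\sum_lc_l\sqrt{\sigma_l/s}\ \mathbf 1[s\le\sigma_l].$$
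Then $\int\Lambda=160\mathcal A_k$, which gives the cost bound. Each demand has $h\Lambda(s)\ge\sqrt{\sigma/s}$ for $s\le\sigma$. By Theorem 6.1, each loss exceeds $\theta\in[1/\sigma,1]$ with probability at most $e^{-\sqrt{\sigma\theta}}$.

Put $\lambda=8L/\epsilon$ and $\theta_0=\ln^2(2k/\delta)/\sigma$. Since $k\ge L^5$, we have $\ln(2k/\delta)\le3.12\,k^{1/5}$, and so $\lambda\theta_0\le1$.

Let $P$ and $Q$ be the two distributions of one round's view, given the past. Let $\ell=\ln(dP/dQ)$ and $G=\{|\ell|\le\theta_0\}$. Since $P(\ell<-\theta)\le Q(\ell<-\theta)$, the tail bounds give
$$\mathbb E_P[\ell^2;G]\le\sigma^{-2}+4\int_0^\infty\theta e^{-\sqrt{\sigma\theta}}d\theta=49/\sigma^2,$$
$$\mathbb E_P[1-e^{-\ell};G]=P(G)-Q(G)\le Q(\ell<-\theta_0)\le\delta/(2k).$$
On $G$ we have $\ell\le1-e^{-\ell}+\ell^2$ and $e^{\lambda\ell}\le1+\lambda\ell+\lambda^2\ell^2$. Hence
$$\mathbb E_P[e^{\lambda\ell};\ \ell\le\theta_0]\le\exp\Big(\frac{\lambda\delta}{2k}+\frac{98\lambda^2}{\sigma^2}\Big).$$

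This bound multiplies over adaptively chosen rounds. Some round has $\ell>\theta_0$ with probability at most $\delta/2$. The total loss therefore exceeds $\epsilon$ with probability at most
$$\frac\delta2+\exp\Big(-\lambda\epsilon+\frac{\lambda\delta}2+\frac{98k\lambda^2}{\sigma^2}\Big)\le\frac\delta2+e^{-6L}\le\delta .$$
The same holds with $P$ and $Q$ exchanged. □
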